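# How Much Privacy Do Withheld Layers Buy? Tight Amplification Bounds for FedP3 under Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedP3, a client trains a model locally and returns only some of its layers. We determine how much differential privacy this provides when the server sees which layers arrive. After one noisy gradient step, uploading a random fraction $q$ of the layers multiplies the privacy loss by $q$. After several steps, the withheld layers have passed information to the uploaded ones. For smooth convex losses, we find the exact first-order factor, $q\kappa/(1-q+q\kappa)$, where $\kappa$ is an explicit condition number of the local run. For smooth nonconvex losses, we determine the worst case within a factor of 12. For arbitrary losses with clipped gradients, the factor is $\Theta(\min\{1,q(1+B)\})$, where $B$ is the signal-to-noise ratio of the run. All bounds are dimension-free and yield $(\epsilon,\delta)$ guarantees over many rounds.

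## 1 Introduction

Federated learning (FL) lets $n$ clients solve
$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(w)$$
without pooling their records. In FedP3 (Yi et al., 2024), each client takes several local steps and uploads a subset of the layers. This saves communication, and it is the reason the method is called privacy-friendly. However, the privacy theorem for its noisy variant, LDP-FedP3, gives no credit for the withheld layers. Its noise is calibrated as if the whole model were sent.

We ask how much credit is due. Two existing theories come close. Amplification by sparsification treats a single noisy query, or updates that move only the selected coordinates (Hu et al., 2021; Chen et al., 2023). Amplification by iteration treats many steps, but releases the whole last iterate (Feldman et al., 2018; Bok et al., 2024). Neither quantifies what happens when the withheld layers are trained as well. These layers absorb information about a record and then enter the gradients of the uploaded layers. Appendix A discusses earlier work further.

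Our contributions are:

- **Exact Convex Law:** We find the amplification factor for every number of local steps, every stepsize up to $1/L$ and every nondecreasing noise schedule.
- **Smooth Nonconvex Losses:** Matching bounds show that the protection of a step decays geometrically with its distance from the upload.
- **Arbitrary Clipped Losses:** The factor grows only linearly in the signal-to-noise ratio, and this is tight. The proof rests on a variance inequality for measures at bounded Rényi divergence from a product measure.
- **Privacy Accounting:** We convert the one-round bounds to Rényi and $(\epsilon,\delta)$ guarantees, preserving the leading constant in the Rényi bound.

## 2 Approach

Fix one client, whose loss $f$ is an average over $m$ records. The $d$ coordinates are divided into $M$ layers of arbitrary widths. The client uploads $v$ layers, and $q=v/M$. The permutation sketch of FedP3, based on Szlendak et al. (2022), has $q=1/n$.

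> **Algorithm 1** (one round at one client)
> 1. Receive $w_0$.
> 2. For $k=0,\dots,K-1$, set $w_{k+1}=w_k-\gamma\nabla f(w_k)+\sigma_kZ_k$, with independent $Z_k\sim\mathcal N(0,I)$.
> 3. Independently draw a uniform set $S$ of $v$ layers. Let $\Pi$ be the projection onto them.
> 4. Upload $(S,\Pi w_K)$.

**Noise schedules.** *Constant noise*, $\sigma_k\equiv\sigma>0$, is the usual form of private gradient descent. *Output noise*, where only $\sigma_{K-1}$ is positive, is the placement used in LDP-FedP3.

**Threat model.** The server may choose each broadcast $w_0$ as any function of earlier rounds. It sees $S$, but cannot choose or foresee it. Neighboring datasets differ in one record and have losses $f$ and $f'$. The client is $(\epsilon,\delta)$-locally differentially private (LDP) if its whole transcript is $(\epsilon,\delta)$-differentially private for this relation.

## 3 Theoretical Analysis

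**Definition 1 (Leakage).** If $P$ and $P'$ are the laws of the upload under $f$ and $f'$, the leakage is
$$\mathcal L=4\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .$$

Two Gaussians with a common covariance and squared Mahalanobis distance $x$ have leakage
$$\mathsf g(x):=8(1-e^{-x/8})\in[x-x^2/16,\ x].$$
The *worst-case leakage* of a class is the supremum over layer widths, starting points and admissible losses. Theorem 4 shows that leakage governs privacy over many rounds.

**Assumption 1 (Sensitivity).** $\gamma\|\nabla f(w)-\nabla f'(w)\|\le\Delta$ for all $w$.

For constant noise, put $s^2=K\Delta^2/\sigma^2$. This is the bound given by composition, with no credit for withholding.

**Theorem 1 (Convex Losses).** *Let Assumption 1 hold. Let $f,f'$ be $C^2$ with Hessians between $\mu I$ and $LI$, where $0\le\mu\le L$ and $\gamma L\le1$. Let $0\le\sigma_0\le\dots\le\sigma_{K-1}$ with $\sigma_{K-1}>0$. Put*
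$$a=1-\gamma L,\qquad c=1-\gamma\mu,\qquad V(t)=\sum_{k=0}^{K-1}\sigma_k^2\,t^{2(K-1-k)},$$
*with $0^0=1$. Then*
$$\mathcal L\le\mathcal I_{\rm cvx}:=\frac{\Delta^2\big(\sum_{j=0}^{K-1}c^j\big)^2}{V(c)+(1/q-1)\,V(a)} .$$
*For some pair of quadratics in this class, the uploads given any $S$ are Gaussians with a common covariance and squared Mahalanobis distance exactly $\mathcal I_{\rm cvx}$.*

For $q=1$ and constant noise, $\mathcal I_{\rm cvx}$ is the square of the exact Gaussian privacy parameter of Bok et al. (2024). Withholding multiplies the $q=1$ value by
$$\frac{q\kappa}{1-q+q\kappa},\qquad \kappa=\frac{V(c)}{V(a)} .$$
Thus local training multiplies the odds $q/(1-q)$ by $\kappa$.

Output noise has $\kappa=1$ and keeps the full factor $q$. Constant noise with $\mu=0$ has $\max\{1,\gamma LK\}\le\kappa\le1+2\gamma LK$. After $1/(q\gamma L)$ steps, withholding therefore gains at most a factor of two. If $\mu>0$, then $\kappa$ converges as $K\to\infty$ to a value in $[L/(2\mu),L/\mu]$.

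**Theorem 2 (Smooth Nonconvex Losses).** *Let Assumption 1 hold with constant noise. Let $f,f'$ be $C^2$ with Hessians between $-LI$ and $LI$, where $0<\gamma L\le1$. Put*
$$\mathcal I_{\rm sm}=\frac{\Delta^2}{\sigma^2}\sum_{j=0}^{K-1}\min\big\{1,\ q(1+\gamma L)^{2j}\big\}.$$
*Then $\mathcal L\le4\mathcal I_{\rm sm}$. If $s\le1$, the worst-case leakage is at least $\mathcal I_{\rm sm}/3$.*

Only about $\log(1/q)/(2\log(1+\gamma L))$ terms of this sum are discounted, however long the client trains.

We now drop smoothness. In the *clipped class*, $\nabla f$ is replaced by an average of $m$ measurable vector fields, one per record, each of norm at most $C$. Then $\Delta=2\gamma C/m$. Define the signal-to-noise ratio
$$B=K\gamma^2C^2/\sigma^2=m^2s^2/4 .$$

**Theorem 3 (Arbitrary Clipped Losses).** *Let the noise be constant, $K\ge2$, $m\ge2$ and $s\le1$. Let $\mathcal L^\star$ be the worst-case leakage of the clipped class.*

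*(i) There are absolute constants $c_0,C_0>0$ such that*
$$c_0\min\{1,q(1+B)\}\,s^2\le\mathcal L^\star\le C_0\min\{1,q(1+B)\}\,s^2 .$$

*(ii) We have $\mathcal L^\star\le\mathsf g\big(\frac{K-1+q}{K}s^2\big)$, with equality in the limit $m\to\infty$ for fixed $M,v,K,s$.*

*The lower bounds use gradients of $C$-Lipschitz losses that do not depend on the step.*

For a fixed total leakage $\varrho$ over $T$ rounds, part (i) gives two thresholds. Withholding saves only a constant factor of noise variance while $T\lesssim qm^2\varrho$. It saves a factor of order $1/q$ once $T\gtrsim m^2\varrho/q$. By part (ii), on very large datasets only the last local step is protected.

**Theorem 4 (Privacy Accounting).** *Let Assumption 1 hold with constant noise, and let $\eta,\zeta\in(0,1]$. Suppose $\mathcal L\le\eta s^2$ for all starting points and neighboring datasets. Then the Rényi divergences between the $T$-round transcripts satisfy*
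$$D_\alpha\le(1+\zeta)\,\frac{\alpha T\eta s^2}{2}\qquad\text{for}\quad 2\le\alpha\le\frac{\zeta}{8s\sqrt{\log(4/(\zeta\eta))}} .$$
*In particular, for $0<\epsilon\le\log(1/\delta)$, the client is $(\epsilon,\delta)$-LDP whenever*
$$T\eta s^2\le\frac{\epsilon^2}{6\log(1/\delta)}\qquad\text{and}\qquad T\eta\ge96\log(1/\delta)\log(4/\eta).$$

If the server repeats one broadcast, the quadratics of Theorem 1 have $D_\alpha=\alpha T\mathcal I_{\rm cvx}/2$. The convex Rényi bound is therefore optimal up to the factor $1+\zeta$. For any losses, repeating a broadcast gives $D_2\ge D_{1/2}\ge T\mathcal L/4$, so the other lower bounds also persist over many rounds.

For LDP-FedP3 with one full-batch step, one can take $\eta=1/n$ (Appendix C.3). Once $T\ge96n\log(1/\delta)\log(4n)$, it suffices to use
$$\sigma^2=\frac{24\gamma^2C^2T\log(1/\delta)}{n\,m^2\epsilon^2}.$$
Up to constants, this is $n$ times less variance than the calibration of Yi et al. (2024).

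## 4 Numerical Illustration

The table evaluates the exact factors, relative to $s^2$, for $q=0.01$. The convex rows have $\mu=0$. The entries come from Theorems 1 and 3(ii), not from training runs.

| Setting | $K=1$ | $K=2$ | $K=10$ | $K=100$ | $K=1000$ |
|---|---|---|---|---|---|
| Convex, $\gamma L=0.1$ | 0.010 | 0.011 | 0.021 | 0.161 | 0.657 |
| Convex, $\gamma L=1$ | 0.010 | 0.020 | 0.092 | 0.503 | 0.910 |
| Clipped, $m\to\infty$ | 0.010 | 0.505 | 0.901 | 0.990 | 0.999 |

## 5 Conclusion

Withholding random layers amplifies privacy even when the selection is public, and local training erodes this gain. We determined the erosion exactly to first order for convex losses, and up to constants for smooth and for clipped losses. The constants in Theorem 3(i) are far from optimized. We do not claim tightness for intersections of these classes, and we leave open the combination with minibatch amplification.

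## A Extended Related Work

### A.1 Amplification by Sparsification

Hu et al. (2021) update only the selected coordinates and use coordinatewise gradient bounds. Chen et al. (2023) and Dong et al. (2025) obtain amplification from selections that are hidden from the adversary. Our one-step factor $q$ is in the spirit of these works. The new question concerns several steps on the whole model, followed by a public selection.

### A.2 Amplification by Iteration

Feldman et al. (2018), Altschuler and Talwar (2022) and Bok et al. (2024) absorb a record's influence gradually into the noise. We use an infinitesimal form of this idea, through integration by parts as in Bismut (1984). Our shifts are matrices that depend on $S$. Annamalai (2024) constructs nonconvex losses whose last iterate records the earlier ones. Our nonconvex examples are similar in spirit, but must spread the information across layers under a curvature or gradient budget.

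### A.3 Marginals of Dependent Measures

Lacker and Zhou (2025) bound the marginal bias of Langevin iterates under sparse or weak interactions. Ascolani et al. (2024) bound, through the condition number, the entropy contraction caused by dropping one block of a log-concave law. The law of $w_K$ need satisfy neither kind of hypothesis. Lemma 3 below is a bound of spectral-independence type (Anari et al., 2020). Its proof uses the stopping argument of Hoffmann-Jørgensen (1974).

## B Extended Theoretical Analysis

We use the following standard facts. Leakage does not increase under post-processing, $\sqrt{\mathcal L}$ is a metric, and $4\,\mathrm{TV}^2\le\mathcal L\le8\,\mathrm{TV}$. Rényi bounds add under adaptive composition. A bound $D_\alpha\le x$ in both directions implies $(x+\frac{\log(1/\delta)}{\alpha-1},\delta)$-privacy (Mironov, 2017).

Consider two $K$-step chains with the same start and constant noise $\sigma$, whose update maps differ by at most $b$ everywhere. Composition of Gaussian mechanisms shows that their final laws satisfy
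$$\int(d\nu'/d\nu)^\alpha\,d\nu\le\exp\!\big(\alpha(\alpha-1)Kb^2/(2\sigma^2)\big),\qquad\alpha>1. \tag{1}$$

### B.1 Steering the Uploaded Layers

In the settings of Theorems 1 and 2, run Algorithm 1 on $f_\theta=(1-\theta)f+\theta f'$, with the same noise for all $\theta\in[0,1]$. Put
$$J_k=I-\gamma\nabla^2f_\theta(w_k),\qquad h_k=\gamma(\nabla f-\nabla f')(w_k),\qquad\dot w_k=\partial_\theta w_k .$$
Then
$$\dot w_0=0,\qquad\dot w_{k+1}=J_k\dot w_k+h_k,\qquad\|h_k\|\le\Delta. \tag{2}$$
The variables $J_k$, $h_k$ and $\dot w_{k+1}$ depend only on $Z_0,\dots,Z_{k-1}$.

**Lemma 1.** *Suppose that for each $\theta$ there are bounded vectors $b_k$, depending only on $(S,Z_0,\dots,Z_{k-1})$, with $\sum_k\mathbb E\|b_k\|^2\le\mathcal I$. Suppose that the recursion $y_0=0$, $y_{k+1}=J_ky_k+\sigma_kb_k$ gives $\Pi y_K=\Pi\dot w_K$. Then $\mathcal L\le\mathcal I$.*

*Proof.* The last step adds nondegenerate Gaussian noise, and $\dot w_K$ is bounded. So the upload has a positive density $p_\theta$ that is $C^1$ in $\theta$, with bounded derivative.

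For each $S$, let $\phi$ be a smooth compactly supported function of the uploaded coordinates. The Jacobian of $w_K$ in $Z_k$ is $\sigma_kJ_{K-1}\cdots J_{k+1}$, and $b_k$ does not depend on $Z_k$. With $H=\sum_k\langle b_k,Z_k\rangle$, Gaussian integration by parts gives
$$\mathbb E[\phi H]=\mathbb E\Big\langle\nabla\phi,\sum_kJ_{K-1}\cdots J_{k+1}\sigma_kb_k\Big\rangle=\mathbb E\langle\nabla\phi,y_K\rangle=\mathbb E\langle\nabla\phi,\dot w_K\rangle=\partial_\theta\mathbb E\phi .$$
Hence $\partial_\theta p_\theta/p_\theta$ is the conditional expectation of $H$ given the upload. It follows that
$$\int\frac{(\partial_\theta p_\theta)^2}{p_\theta}\le\mathbb EH^2=\sum_k\mathbb E\|b_k\|^2\le\mathcal I.$$
By Cauchy–Schwarz, $4(\sqrt{p_1}-\sqrt{p_0})^2\le\int_0^1(\partial_\theta p_\theta)^2/p_\theta\,d\theta$ pointwise. Integrating over uploads proves the claim. ∎

Write $\Xi=\Pi-qI$ and $[\Xi,J]=\Xi J-J\Xi$. Let $\|x\|_S=(\mathbb E_S\|x\|^2)^{1/2}$, where the average is over $S$ only.

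**Lemma 2.** *Fix a vector $x$ and a symmetric matrix $J$ with spectrum in $[a,c]$. Then $\Xi x$ and $[\Xi,J]x$ have mean zero, and*
$$\|\Xi x\|_S=\sqrt{q(1-q)}\,\|x\|,\qquad\|[\Xi,J]x\|_S\le\sqrt{q(1-q)}\,(c-a)\|x\| .$$

*Proof.* Each diagonal entry of $\Xi$ has mean zero and variance $q(1-q)$. For the last bound, subtract $\frac{a+c}2I$ from $J$. This preserves the commutator and leaves a matrix of norm at most $(c-a)/2$. Now bound the two terms separately. ∎

### B.2 A Variance Inequality near Product Measures

**Lemma 3.** *Let $\pi=\pi_1\otimes\dots\otimes\pi_r$ and $\nu$ be equivalent probability measures with*
$$\int(d\nu/d\pi)^2d\pi\le e^B,\qquad\int(d\pi/d\nu)^2d\nu\le e^B .$$
*Put $\Lambda=10^4+56B$. For all functions $g_i(x_i)$ in $L^2(\nu)$,*
$$\operatorname{Var}_\nu\Big(\sum_ig_i\Big)\le\Lambda\sum_i\operatorname{Var}_\nu(g_i). \tag{3}$$
*Consequently, the marginals of any probability measure $\nu'$ satisfy*
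$$\sum_i\chi^2(\nu_i'\|\nu_i)\le\Lambda\,\chi^2(\nu'\|\nu).$$

*Proof.* Let $\mathsf N=\nu\otimes\nu$ and $\mathsf P=\pi\otimes\pi$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathsf N(E)\le e^B\mathsf P(E)^{1/2},\qquad\mathsf P(E)\le e^B\mathsf N(E)^{1/2}. \tag{4}$$
Put $Y_i=g_i(x_i)-g_i(x_i')$, $U=\sum_iY_i$ and $Q=\sum_iY_i^2$. Inequality (3) says that $\mathbb E_{\mathsf N}U^2\le\Lambda\,\mathbb E_{\mathsf N}Q$. We may normalize so that $\mathbb E_{\mathsf N}Q=1$.

Under $\mathsf P$, the $Y_i$ are independent and symmetric. Set $A=96^2+56B$ and
$$E_t=\{t<|U|\le2t,\ U^2>AQ\}.$$
We bound $\mathsf P(E_t)$ in two ways.

*First bound.* Given all $|Y_i|$, the signs are independent and uniform. Hoeffding's inequality yields
$$\mathsf P(E_t)\le2e^{-A/2}. \tag{5}$$

*Second bound.* For $x\ge1$, conditional Chebyshev, (4) and Markov's inequality under $\mathsf N$ give
$$\mathsf P(|U|>x)\le\mathsf P(Q>x)+1/x\le2e^Bx^{-1/2}.$$
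The final bound is trivially true for $0<x<1$ as well. Lévy's inequality says that the maximal absolute partial sum of independent symmetric variables has at most twice the tail of the absolute full sum. Apply it to the $Y_i$ reordered to begin at $j+1$. For each $j$, we obtain
$$\mathsf P\Big(\max_{k>j}|Y_{j+1}+\dots+Y_k|>x\Big)\le4e^Bx^{-1/2}.$$

Take $x=t/48$. Stop the walk of partial sums each time it has moved by more than $x$ since the previous stop. On $E_t$, we have $\max_i|Y_i|\le\sqrt Q\le2t/\sqrt A\le x$. So each completed segment has displacement at most $2x$, and the unfinished one at most $x$. Since $|U|>48x$, at least 24 segments are completed. Independence at the stopping times gives
$$\mathsf P(E_t)\le\big(4e^B\sqrt{48/t}\,\big)^{24}. \tag{6}$$

*Combining the bounds.* Insert the geometric mean of (5) and (6) into (4):
$$\mathsf N(E_t)\le10^9e^{7B-A/8}t^{-3}=10^9e^{-1152}t^{-3}.$$
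Therefore
$$\mathbb E_{\mathsf N}U^2\le A+1+\sum_{t=1,2,4,\dots}4t^2\,\mathsf N(E_t)\le A+2\le\Lambda .$$

For the last claim, assume $\chi^2(\nu'\|\nu)<\infty$. Let $F=d\nu'/d\nu-1$ and $g_i=\mathbb E_\nu[F\mid x_i]$, so that $\mathbb E_\nu g_i^2=\chi^2(\nu_i'\|\nu_i)$. By (3),
$$\sum_i\mathbb E_\nu g_i^2=\mathbb E_\nu\Big[F\sum_ig_i\Big]\le(\mathbb E_\nu F^2)^{1/2}\Big(\Lambda\sum_i\mathbb E_\nu g_i^2\Big)^{1/2}.$$
Rearranging completes the proof. ∎

### B.3 Tools for the Lower Bounds

All examples start at $w_0=0$. They use a unit vector $u$ with squared norm $1/M$ in each layer, so $\|\Pi u\|^2=q$ for every $S$. The two losses always differ by a linear function, which can be assigned to a single record.

**Lemma 4.** *Suppose the two laws of $w_K$ are Gaussian with covariance $V_1uu^\top+V_2(I-uu^\top)$, where $V_1,V_2>0$, and their means differ by $hu$. Given $S$, the uploads have squared Mahalanobis distance*
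$$\frac{h^2}{V_1+(1/q-1)V_2}.$$

*Proof.* The vector $\Pi u$ has squared norm $q$. It is an eigenvector of the restricted covariance, with eigenvalue $qV_1+(1-q)V_2$. ∎

The next lemma removes step dependence by using the accumulated noise as a clock.

**Lemma 5.** *Let the noise be constant. Let $\psi_0,\dots,\psi_{K-1}$ be $C^2$ functions on $\mathbb R^M$, bounded together with their first two derivatives, and let $\ell,\ell'$ be linear. There are $C^2$ functions $\Psi_N$ on $\mathbb R^{M+N}$ such that, as $N\to\infty$:*

1. *$\sup\|\nabla\Psi_N\|\le\max_k\sup\|\nabla\psi_k\|+o(1)$, and likewise for Hessians.*
2. *The leakage of the pair $(\Psi_N+\ell,\Psi_N+\ell')$ tends to that of the runs using $(\psi_k+\ell,\psi_k+\ell')$ in step $k$.*

*Proof.* Add $N$ coordinates $z$ to any layer. Choose a smooth partition of unity $\chi_0,\dots,\chi_{K-1}$ on $[0,\infty)$, with bounded derivatives, such that $\chi_k=1$ near $\sigma\sqrt k$. Put
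$$\Psi_N(w,z)=\sum_k\chi_k(\|z\|/\sqrt N)\,\psi_k(w).$$
The cutoffs are constant near $z=0$, and their first two derivatives in $z$ are uniformly $O(N^{-1/2})$. This proves the first claim.

In the step-dependent runs, let $z_k$ be pure noise. By the law of large numbers, with probability tending to one, $\|z_k\|/\sqrt N$ lies in the chosen neighborhood of $\sigma\sqrt k$ for every $k<K$. On this event, induction shows that the run using $\Psi_N$ coincides with the step-dependent run. The total variation distance between their uploads thus tends to zero. Independent noise coordinates do not change the leakage, so the second claim follows. ∎

**Truncation.** We apply Lemma 5 to quadratics and to ramps $\max\{t,0\}$, which must first be made bounded.

- In an eigenbasis of a quadratic, replace each $t^2/2$ by a $C^2$ function that agrees with it on $[-R,R]$, is constant for large $|t|$, and has second derivative in $[-1,1]$.
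- Replace a ramp by a bounded smooth function whose derivative lies in $[0,1]$, vanishes outside $[0,R+1]$, and equals 1 on $[1/R,R]$.

These replacements preserve the Hessian norm bound and the Lipschitz bound, respectively. The probability that they alter a run tends to zero as $R\to\infty$.

## C Missing Proofs

### C.1 Proof of Theorem 1

**Choice of coefficients.** Let $r_k=\sum_{j<k}c^j$. Then $r_{k+1}=cr_k+1$, and (2) gives $\|\dot w_k\|\le\Delta r_k$. For $t\in[0,1]$, define
$$e_0(t)=0,\qquad e_{k+1}(t)=te_k(t)+\sigma_k^2t^{K-1-k},$$
so that $e_K(t)=V(t)$.

We claim that $e_k(t)/r_k$ is nondecreasing for $1\le k\le K$. If $t=0$, then $e_k=0$ for $k<K$, and the claim is clear. If $t>0$, the inequality $\sigma_k\ge\sigma_{k-1}$ gives $t(e_{k+1}-te_k)\ge e_k-te_{k-1}$. Hence
$$e_{k+1}+e_{k-1}\ge(t+1/t)e_k\ge2e_k .$$
Thus $e_k$ is convex in $k$, while $r_k$ is concave, and both vanish at 0. So $e_k/k$ is nondecreasing and $r_k/k$ is nonincreasing, which proves the claim.

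Put $W=V(c)+(1/q-1)V(a)$. Let $\lambda_0=\omega_0=0$ and, for $k\ge1$,
$$\lambda_k=\frac{r_K}{W}\,\frac{e_k(c)}{r_k},\qquad\omega_k=\frac{r_K}{qW}\,\frac{e_k(a)}{r_k}.$$
Both sequences are nonnegative and nondecreasing, and $\lambda_K+(1-q)\omega_K=1$. Define
$$y_k=(\lambda_kI+\omega_k\Xi)\,\dot w_k .$$
Since $\Pi\Xi=(1-q)\Pi$, we have $\Pi y_K=\Pi\dot w_K$.

**Upper bound.** By (2), $y_{k+1}-J_ky_k=X_k+Y_k$, where
$$X_k=(\lambda_{k+1}-\lambda_k)\dot w_{k+1}+\lambda_kh_k,$$
$$Y_k=\Xi\big[(\omega_{k+1}-\omega_k)\dot w_{k+1}+\omega_kh_k\big]+\omega_k[\Xi,J_k]\dot w_k .$$
Fix the noise. Then $X_k$ does not depend on $S$, and $\mathbb E_SY_k=0$. Monotonicity of $\lambda_k$ and the identity $r_{k+1}-1=cr_k$ give
$$\|X_k\|\le\Delta(\lambda_{k+1}r_{k+1}-c\lambda_kr_k)=\frac{\Delta r_K}{W}\,\sigma_k^2c^{K-1-k}.$$
In the same way, Lemma 2 gives
$$\|Y_k\|_S\le\sqrt{q(1-q)}\,\Delta\big[\omega_{k+1}r_{k+1}-c\omega_kr_k+(c-a)\omega_kr_k\big]=\sqrt{\frac{1-q}q}\,\frac{\Delta r_K}{W}\,\sigma_k^2a^{K-1-k}.$$
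If $\sigma_k=0$, both terms vanish and we set $b_k=0$. Otherwise we set $b_k=(X_k+Y_k)/\sigma_k$. The cross term averages to zero, so
$$\sum_k\mathbb E\|b_k\|^2\le\frac{\Delta^2r_K^2}{W^2}\Big[V(c)+\frac{1-q}qV(a)\Big]=\mathcal I_{\rm cvx}.$$
Lemma 1 gives $\mathcal L\le\mathcal I_{\rm cvx}$.

**Lower bound.** Take
$$f(w)=\tfrac12w^\top\big(\mu uu^\top+L(I-uu^\top)\big)w,\qquad f'(w)=f(w)-\tfrac\Delta\gamma\langle u,w\rangle .$$
Lemma 4 applies with $V_1=V(c)$, $V_2=V(a)$ and $h=\Delta r_K$. ∎

### C.2 Proof of Theorem 2

Here $J_k$ has spectrum in $[a,c]$, with $a=1-\gamma L$ and $c=1+\gamma L$.

**Upper bound.** Let $K-k_0$ be the number of indices $0\le j<K$ with $qc^{2j}\le1$. Split the solution of (2) as $\dot w=\dot w^{\rm old}+\dot w^{\rm new}$. The first part is driven by the $h_k$ with $k<k_0$, and the second by the rest. Put
$$y_k=\dot w_k^{\rm old}+\Pi\dot w_k^{\rm new},$$
so that $\Pi y_K=\Pi\dot w_K$.

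For $k<k_0$, we have $y_{k+1}-J_ky_k=h_k$. For $k=k_0+j$, we have
$$y_{k+1}-J_ky_k=\Pi h_k+[\Xi,J_k]\dot w_k^{\rm new},\qquad\|\dot w_k^{\rm new}\|\le\Delta\frac{c^j-1}{c-1}.$$
Since $c-a=2(c-1)$, Lemma 2 gives $\|y_{k+1}-J_ky_k\|_S\le2\sqrt q\,\Delta c^j$. By Lemma 1,
$$\mathcal L\le\frac{\Delta^2}{\sigma^2}\Big(k_0+4\sum_{j<K-k_0}qc^{2j}\Big)\le4\mathcal I_{\rm sm}.$$

**Lower bound.** First allow step-dependent quadratics, with $h_k=\Delta u$ and
$$J_k=c_kuu^\top+a(I-uu^\top),\qquad c_k\in[1,c].$$
Choose the $c_k$ so that, for $0\le j<K$, the product of the last $j$ of them is $\min\{c^j,q^{-1/2}\}$. Put $g_j=\min\{1,\sqrt q\,c^j\}$. By Lemma 4, the squared Mahalanobis distance is
$$\frac{\Delta^2}{\sigma^2}\cdot\frac{(\sum_jg_j)^2}{\sum_jg_j^2+(1-q)\sum_ja^{2j}} . \tag{7}$$
Since $g_j\le1$, we have $(\sum_jg_j^2)^2\le(\sum_jg_j)^2$. Also $g_{K-1-j}\ge g_{K-1}c^{-j}\ge g_{K-1}a^{2j}$, so
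$$\Big(\sum_jg_j^2\Big)\Big(\sum_ja^{2j}\Big)\le\Big(\sum_jg_j\Big)g_{K-1}\sum_ja^{2j}\le\Big(\sum_jg_j\Big)^2 .$$
Adding these two inequalities shows that (7) is at least $\frac{\Delta^2}{2\sigma^2}\sum_jg_j^2=\mathcal I_{\rm sm}/2$.

Carry out this construction with $L'<L$, truncate, and apply Lemma 5. For large $N$, the resulting fixed losses are $L$-smooth. Letting $L'\uparrow L$ shows that the worst-case leakage is at least $\mathsf g(\mathcal I_{\rm sm}/2)$. This is at least $\mathcal I_{\rm sm}/3$, because $\mathcal I_{\rm sm}\le s^2\le1$. ∎

### C.3 Proof of Theorem 3

By rescaling the model and the losses, assume $\gamma=\sigma=1$. Then $B=KC^2$ and $\Delta=2C/m=s/\sqrt K$.

**Upper bound in (ii).** Reveal $w_1,\dots,w_{K-1}$ as well. The affinity $\int\sqrt{dP\,dP'}$ of two unit Gaussians with mean difference $h$ is $e^{-\|h\|^2/8}$. Integrate backwards through the steps. By Jensen's inequality, the last step contributes
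$$\mathbb E_Se^{-\|\Pi h\|^2/8}\ge e^{-q\Delta^2/8}.$$
Each earlier step contributes at least $e^{-\Delta^2/8}$. Hence $\mathcal L\le\mathsf g((K-1+q)\Delta^2)\le s^2$. The argument also applies to $K=1$, where it gives $\mathcal L\le qs^2$.

**Upper bound in (i).** Let $\nu,\nu'$ be the two laws of $w_K$. Let $\pi=\mathcal N(w_0,KI)$, the law of the chain with no gradient term. By (1) with $b=C$, the pair $(\nu,\pi)$ satisfies the hypotheses of Lemma 3. By (1) with $b=\Delta$,
$$\chi^2(\nu'\|\nu)\le e^{s^2}-1\le2s^2.$$

Generate $S$ in two stages. First draw $r=\lfloor M/v\rfloor\ge1/(2q)$ disjoint random groups of $v$ layers. Then choose one group uniformly. Apply Lemma 3 to these groups, treating any leftover layers as one more block. Since $\int(\sqrt{dP}-\sqrt{dP'})^2\le\chi^2(P'\|P)$,
$$\mathcal L\le\frac4r\,\Lambda\cdot2s^2\le16q(10^4+56B)s^2 .$$
Together with $\mathcal L\le s^2$, this proves the upper bound.

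**The datasets for both lower bounds.** One record has loss $\pm C\langle u,w\rangle$. The other $m-1$ records have loss $\frac m{m-1}\Psi_N$, where $\Psi_N$ comes from Lemma 5 after truncation. The averaged losses are $\Psi_N\pm\frac\Delta2\langle u,w\rangle$. It remains to choose the $\psi_k$ and analyze the step-dependent runs.

**Lower bound in (ii).** Take $\psi_k=0$ for $k<K-1$, and a quadratic $\psi_{K-1}$ with $J_{K-1}=q^{-1}uu^\top$. Lemma 4 applies with
$$h=\Delta\Big(1+\frac{K-1}q\Big),\qquad V_1=1+\frac{K-1}{q^2},\qquad V_2=1 .$$
It gives squared Mahalanobis distance $(K-1+q)\Delta^2$. For any desired accuracy, the resulting $\Psi_N$ has a finite Lipschitz constant that does not depend on $m$. Since $C=m\Delta/2\to\infty$, the example is admissible for all large $m$.

**Lower bound in (i).** Let $K_1=\lfloor K/2\rfloor\in[K/3,K/2]$. Take $\psi_k=0$ for $k<K_1$, and $\psi_k(w)=-\frac C4\max\{\langle u,w\rangle,0\}$ afterwards. The $m-1$ common records then have Lipschitz constant at most $C/2+o(1)$. Under the two datasets, $x_k=\langle u,w_k\rangle$ follows
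$$x_{k+1}^\pm=x_k^\pm+\tfrac C4\mathbf 1\{k\ge K_1,\ x_k^\pm>0\}\pm\tfrac\Delta2+\xi_k,$$
with independent standard Gaussians $\xi_k$. Each update is increasing in $x_k$.

The component of $w_K$ orthogonal to $u$ is independent noise. So $\langle u,\Pi w_K\rangle/q$ equals $x_K$ plus an independent $\mathcal N(0,K/q-K)$ variable. The server adds $\mathcal N(0,K)$ noise and tests for positivity. Given $x_K$, this test accepts with probability $\Phi(x_K\sqrt{q/K})$, where $\Phi$ is the standard normal distribution function. Define
$$\varphi(x)=\mathbb E\big[\Phi(x_K^-\sqrt{q/K})\mid x_{K_1}^-=x\big].$$
By monotonicity of the updates, $\varphi$ is nondecreasing, and its analogue for $x^+$ is at least $\varphi$. With $G\sim\mathcal N(0,K_1)$ and $\tau=K_1\Delta/2$, we obtain
$$\mathrm{TV}(P,P')\ge\mathbb E[\varphi(G+\tau)-\varphi(G-\tau)]=\int\Pr(|G-x|\le\tau)\,d\varphi(x).$$
Here $s\sqrt K/6\le\tau\le\sqrt K/4$. For $|x|\le4\sqrt K$, the integrand is therefore at least $c_1s$, with $c_1>0$ absolute. Thus
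$$\mathrm{TV}(P,P')\ge c_1s\,\big[\varphi(4\sqrt K)-\varphi(-4\sqrt K)\big]. \tag{8}$$

Start two copies of $x^-$ at $\pm4\sqrt K$ at time $K_1$, with the same noise. They remain ordered. By Kolmogorov's maximal inequality, with probability at least $3/4$ all partial sums of the remaining noise lie in $[-2\sqrt K,2\sqrt K]$. The terms $-\Delta/2$ contribute at most $\sqrt K/2$ in total.

On this event, the lower copy stays negative. The upper copy stays positive and ends above $\sqrt K+KC/8=\sqrt K(1+\sqrt B/8)$. The bracket in (8) is therefore at least
$$\tfrac34\Big[\Phi\big(\sqrt q\,(1+\sqrt B/8)\big)-\tfrac12\Big]\ge c_2\min\big\{1,\sqrt{q(1+B)}\big\},$$
with $c_2>0$ absolute. The inequality $\mathcal L\ge4\,\mathrm{TV}^2$ completes the proof. ∎

### C.4 Proof of Theorem 4

Consider one round. Let $F=dP'/dP$ and $X=\log F$, and take expectations under $P$. By (1) and post-processing, $\mathbb Ee^{\beta X}\le e^{\beta^2s^2/2}$ for $\beta>1$.

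The function $\phi(r)=r^{2\alpha}-1-\alpha(r^2-1)$ vanishes at 1, and
$$|\phi'(r)|=2\alpha r\,|r^{2\alpha-2}-1|\le4\alpha(\alpha-1)\,|r-1|\max\{1,r\}^{2\alpha-2}.$$
Integrating this bound and using $\log(1+y)\le y$, we obtain
$$D_\alpha(P'\|P)\le\frac{\mathbb E\phi(\sqrt F)}{\alpha-1}\le\frac\alpha2\,\mathbb E\big[4(\sqrt F-1)^2\max\{1,F\}^{\alpha-1}\big].$$
For $F\ge1$, we have $4(\sqrt F-1)^2\le FX^2$. So for every $t>0$,
$$D_\alpha(P'\|P)\le\frac\alpha2\Big(e^{\alpha t}\mathcal L+\mathbb E\big[X^2e^{\alpha X}\mathbf 1\{X>t\}\big]\Big). \tag{9}$$

Set $x=2\sqrt{\log(4/(\zeta\eta))}\ge2$, $t=xs+\alpha s^2$ and $\lambda=x/s$. The hypothesis on $\alpha$ reads $\alpha s\le\zeta/(4x)$. It implies $\alpha t\le\zeta/3$, and hence $e^{\alpha t}\le1+\zeta/2$.

Since $\lambda t\ge2$, the function $y^2e^{-\lambda y}$ is decreasing for $y\ge t$. The expectation in (9) is thus at most
$$t^2e^{-\lambda t+(\alpha+\lambda)^2s^2/2}=s^2(x+\alpha s)^2e^{-x^2/2+\alpha^2s^2/2}\le2s^2e^{-x^2/4}=\tfrac12\zeta\eta s^2 .$$
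The inequality uses $\alpha s\le1/8\le x/16$ and $x^2e^{-x^2/4}\le4/e$. Therefore each round has $D_\alpha\le(1+\zeta)\alpha\eta s^2/2$. The same argument applies with $P$ and $P'$ exchanged, and adaptive composition gives the first claim.

For the second claim, take $\zeta=1$ and $\alpha=1+2\log(1/\delta)/\epsilon$, so that $3\le\alpha\le3\log(1/\delta)/\epsilon$. The two conditions on $T$ give
$$\alpha^2s^2\le\frac{3\log(1/\delta)}{2T\eta}\le\frac1{64\log(4/\eta)},$$
so this order is admissible. The transcript then has $D_\alpha\le\alpha T\eta s^2\le\epsilon/2$. The conversion to $(\epsilon,\delta)$-privacy adds $\log(1/\delta)/(\alpha-1)=\epsilon/2$. ∎
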